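# Inversion models beyond the RIM: a Dynkin classification for finitely many item types

Claude

*Autonomous unpublished manuscript*

## Abstract

Which inversion models admit exact inference of the kind available for the Recursive Inversion Model (RIM)? We settle this for models in which the items have finitely many types, arranged in any order, and the positive weight of an inversion depends on the two types. The normalization constants of all sets of items can be computed by a tree-structured linear recursion of polynomial width if and only if the weights are built from *finite Dynkin diagrams* by three elementary operations. For rational weights of this form, the likelihood of every partial ranking can be computed exactly in polynomial time. A RIM node is the diagram $A_1$, and larger diagrams give tractable models that are not RIMs. The lower bound is unconditional and allows any tree, but it concerns linear recursions, not arbitrary algorithms.

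## 1 Typed inversion models and their normalization constants

The RIM of Meek and Meilă (2014) contains the Mallows model and the Generalized Mallows Model (GMM) of Fligner and Verducci (1986). Building on Lebanon and Mao (2008) and Huang et al. (2012), Meilă and Meek (n.d.) showed that it gives a tractable likelihood to every partial ranking. They observed that no broader inversion-counting model was known to have a tractable normalization constant. Other work on exact inference keeps the model simple and varies the observations (Lu and Boutilier, 2014; Kenig et al., 2018). Here the observations are partial rankings and the model varies.

Fix a set of *types* $I=\{1,\dots,k\}$ and a matrix of positive weights $q_{ij}=e^{-\theta_{ij}}$. The items $1,\dots,n$ are numbered in reference order, and a word $w=w_1\cdots w_n$ lists their types. The *typed inversion model* is

$$P(\pi)=\frac1{Z(w)}\prod_{a<b,\ b\prec_\pi a}q_{w_aw_b},$$

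where $b\prec_\pi a$ means that $\pi$ ranks $b$ before $a$. One type gives the Mallows model, with $Z(i^n)=[1]_{q_{ii}}\cdots[n]_{q_{ii}}$ and $[m]_x=1+x+\dots+x^{m-1}$. If every row of $q$ is constant, or every column is, we get a GMM.

Write $w_S$ for the subword on a set $S$ of items. Summing over the orders within the grades of a partial ranking $\sigma=(E_1|\dots|E_K)$ gives

$$P(\sigma)=\frac{Z(w_{E_1})\cdots Z(w_{E_K})}{Z(w)}\prod_{a<b,\ b\prec_\sigma a}q_{w_aw_b}.\tag{1}$$

Inference from partial rankings thus rests on the function $S\mapsto Z(w_S)$.

A *linear recursion* for $w$ is a rooted binary tree whose leaves are the items, in any order, with a real vector space at each node. Each leaf has two vectors, for "in $S$" and "not in $S$". Each internal node applies a bilinear map to the vectors of its children. A linear form at the root must return $Z(w_S)$ for every $S$. The *width* is the largest dimension used. The tree and the maps may depend on $w$ and $q$ in any way, and may use cancellation.

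In a RIM the normalization constant of $S$ is a product of Gaussian binomials, one per node. This is a linear recursion of width $n+1$, with one coordinate for each possible number of items of $S$ below a node. We ask which other models have a recursion of polynomial width, and whether it can be found efficiently.

## 2 The tractable models

Two distinct types $i,j$ are *linked* if $q_{ij}q_{ji}\ne1$. Links make $I$ a graph. A linked pair is *tame* if

$$q_{ij}q_{ji}=q_{ii}^{\,c_{ij}}=q_{jj}^{\,c_{ji}}\quad\text{for negative integers }c_{ij},c_{ji},$$

and *wild* otherwise. If there is no wild pair, put $c_{ii}=2$, and $c_{ij}=0$ for unlinked pairs. Then $(c_{ij})$ is a generalized Cartan matrix. We call $q$ *Dynkin* if it has no wild pair and $(c_{ij})$ has finite type, that is, each component is one of $A_\ell,B_\ell,C_\ell,D_\ell,E_6,E_7,E_8,F_4,G_2$.

We call $q$ *recursive Dynkin* if it is empty, is Dynkin, or satisfies one of the following.

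- **(R1) Twins.** Two types have equal rows and equal columns, and deleting one leaves a recursive Dynkin matrix.
- **(R2) Module.** There is a set $M$ with $1<|M|<k$, and there are numbers $\kappa_l$, such that $q_{il}=\kappa_l=1/q_{li}$ for all $i\in M$, $l\notin M$. The restrictions of $q$ to $M$ and to $(I\setminus M)\cup\{i\}$, for some $i\in M$, are recursive Dynkin.
- **(R3) GMM layer.** There is a nonempty set $C$ of types, with no link to $I\setminus C$, that all have constant rows or all have constant columns. The restriction of $q$ to $I\setminus C$ is recursive Dynkin.

**Theorem 1** *Fix a $k\times k$ matrix $q$ with positive entries.*

*(a) If $q$ is recursive Dynkin, every word of length $n$ has a linear recursion of width polynomial in $n$. If $q$ is also rational, then for every word and partial ranking $\sigma$, one can compute $P(\sigma)$ exactly in polynomial time and sample from $P(\cdot\mid\sigma)$ in expected polynomial time.*

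*(b) Otherwise, for every $d$ and all large $N$, every linear recursion for the word $(12\cdots k)^N$ has width at least $N^d$.*

For example, $q_{11}=q_{22}=v^{-2}$ and $q_{12}=q_{21}=v$, with $v\neq1$, has diagram $A_2$. Take $w=1212\cdots$ with $n\ge3$. The odds between a given item and a second one determine the type of the second and the side on which it lies. Hence no proper set of two or more items is treated alike by every outside item. This model is therefore not a RIM on any tree. It is tractable because of identities such as

$$Z(u\,112\,u')+Z(u\,211\,u')=(v+v^{-1})\,Z(u\,121\,u').$$

Tame pairs require some negative $\theta_{ij}$. Without negative penalties, only RIMs remain.

**Corollary 2** *Suppose all $\theta_{ij}\ge0$. Then case (a) holds exactly when the types split into groups such that $\theta_{ij}=0$ between groups and each group is a GMM. These models are RIMs.*

Dynkin matrices can also be placed on a tree, which allows an unbounded number of parameters.

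**Corollary 3** *Fix $k$. Let the items be the leaves of an ordered tree of any arity. Let each internal node carry its own rational Dynkin matrix on at most $k$ types and assign a type to each child. Give an inverted pair the weight $q_{ij}$ of the node that separates it, where $i,j$ are the types of the earlier and the later child. Then the likelihood of any partial ranking is computable in polynomial time.*

The RIM is the case of binary trees with $k=1$.

The closest earlier result is algebraic. Rosso (1998) showed that finite Cartan matrices govern the polynomial growth of the quantum shuffle algebra $\mathcal B$ defined below; see also Andruskiewitsch and Schneider (2004). Part (a) turns that structure into an algorithm. Part (b) does not follow from it, because $Z$ is a single linear form on $\mathcal B$. For instance, a GMM with two types and all $q_{ij}<1$ is tractable, although its algebra grows exponentially. A product formula for a related sum, the twisted multinomial coefficient, appears in Wocjan (2026).

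## 3 The marginal likelihood in a recursive Dynkin model

We work with real linear combinations of words. The *content* of a word is its vector of letter counts. The *quantum shuffle* $s*s'$ is the sum of all interleavings of $s$ and $s'$, with a factor $q_{ij}$ whenever a letter $j$ of $s'$ precedes a letter $i$ of $s$. This product is associative. Let $\langle f\rangle$ be the sum of the coefficients of $f$, and put

$$\psi(w)=w_1*\cdots*w_n,\qquad\text{so that}\qquad Z(w)=\langle\psi(w)\rangle .$$

Let $\mathcal B$ be the span of all $\psi(w)$. It is graded by content. Write $\mathcal B_n$ and $\mathcal B_{\le n}$ for its parts of length $n$ and of length at most $n$. Unlinked types satisfy

$$i*j=q_{ij}\;j*i.\tag{2}$$

Reversing both the reference order and the ranking shows that transposing $q$ amounts to reversing $w$.

**Symmetrizing.** Let $\tilde q_{ij}=\sqrt{q_{ij}q_{ji}}$ and $\tau(s)=\prod_{a<b}(q_{s_bs_a}/q_{s_as_b})^{1/4}$. Changing adjacent letters $ij$ to $ji$ multiplies $\tau$ by $q_{ij}/\tilde q_{ij}$. So the map $s\mapsto\tau(s)s$ takes $\tilde q$-shuffles to $q$-shuffles, up to a positive factor that depends only on the contents. It maps one algebra $\mathcal B$ onto the other. It preserves the signs of coefficients and, for elements of fixed content, commutation up to a positive scalar.

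On a connected set of at least two types with no wild pair, $c_{ij}\log q_{ii}=c_{ji}\log q_{jj}\ne0$ along every link. Hence

$$\tilde q_{ij}=v^{-d_ic_{ij}}\tag{3}$$

for some positive integers $d_i$ and some real $v>0$, $v\ne1$.

**Lemma 4** *If $q$ is Dynkin with $p$ positive roots, then $\dim\mathcal B_{\le n}\le(n+1)^p$. For rational $q$ and fixed $k$, $Z(w)$ is computable in time polynomial in $|w|$ and the bit size of $q$.*

*Proof.* By (2), it suffices to bound the dimension for each component. This is trivial for a single type. Otherwise we symmetrize to (3). When $v$ is an indeterminate, the letters generate the positive part of the quantum group of $(c_{ij})$ (Green, 1997; Rosso, 1998). That algebra has a basis of ordered monomials in $p$ root vectors (Lusztig, 1993), which gives the bound. Specializing $v$ cannot increase the rank of the vectors $\psi(w)$.

For the algorithm, let $\partial_j$ delete an initial $j$ and send all other words to zero. Then

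$$\partial_j(i*f)=\mathbf 1[i=j]\,f+q_{ij}\;i*\partial_jf.\tag{4}$$

Suppose we have a basis of $\mathcal B_n$ of the form $\{\psi(u)\}$, and the matrices of $\partial_j:\mathcal B_n\to\mathcal B_{n-1}$ and $i*:\mathcal B_{n-1}\to\mathcal B_n$. The elements $\psi(iu)$ span $\mathcal B_{n+1}$. By (4) we can compute their images under the injective map $(\partial_j)_j:\mathcal B_{n+1}\to\mathcal B_n^k$. Gaussian elimination then yields the next basis and the next matrices. Finally, $Z(w)=(\sum_j\partial_j)^{|w|}\psi(w)$.

The coefficients of each $\psi(u)$ have polynomial bit size. By Cramer's rule and the dimension bound, so do the entries of all these matrices. ∎

*Proof of Theorem 1(a).* Let $\rho(n)$ be the rank of the Hankel matrix $[Z(uu')]$, indexed by words of length at most $n$. We show by induction on $k$ that $\rho$ is polynomially bounded and that, for rational $q$, $Z$ is computable in polynomial time. Lemma 4 covers Dynkin matrices. Under (R1) we identify the twins.

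Under (R2), let $S$ be the set of items with types in $M$, and let $\bar w$ give them all the type $i$. The total weight of inversions between $S$ and its complement does not depend on the order within $S$, and is the same for $w$ and $\bar w$. Thus

$$Z(w)=Z(w_S)\,Z(\bar w)/Z(i^{|S|}).\tag{5}$$

Under (R3), say each type $c\in C$ has the constant row $x_c$. Let $S$ be the set of items with types outside $C$, and let $n_t$ count those before item $t$. Move the other items to the front using (2), and then apply $Z(cu)=[\,|u|+1]_{x_c}Z(u)$ repeatedly. This gives

$$Z(w)=Z(w_S)\prod_{t\notin S}x_{w_t}^{-n_t}\,[\,|w|-t+n_t+1]_{x_{w_t}}.\tag{6}$$

Split the Hankel matrix into polynomially many blocks according to the contents of $u$ and $u'$. On each block, (5) and (6) are entrywise products of matrices of polynomial rank. This completes the induction.

Now read the items from left to right. After choosing $S\subseteq\{1,\dots,t\}$, store the function $S'\mapsto Z(w_Sw_{S'})$ on subsets of the remaining items. These functions span at most $\rho(n)$ dimensions, and including or omitting the next item acts linearly on them. This is a linear recursion of width at most $\max(2,\rho(n))$.

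The likelihood follows from (1). Given $\sigma$, the grades are independent typed models. Each can be sampled from the top down, since in a model $w$ item $a$ comes first with probability $\prod_{b<a}q_{w_bw_a}\cdot Z(w_{\{b:\,b\ne a\}})/Z(w)$. ∎

*Proof of Corollary 3.* A permutation of $S$ is a choice of one interleaving at each node, and its weight factors over the nodes. Suppose the children of a node have types $i_1,\dots,i_d$ and hold $n_1,\dots,n_d$ items of $S$. Its interleavings have total weight $Z(i_1^{n_1}\cdots i_d^{n_d})/\prod_hZ(i_h^{n_h})$. Apply Lemma 4 and the analogue of (1). ∎

## 4 Rank bounds from wild pairs

We bound width by matrix rank, as in Nisan (1991). Call $q$ *hard* if there is a connected set $J$ of types with the following two properties.

- Either $|J|=2$ or $J$ contains no wild pair.
- For every $d$ and all large $n$, there are words $w^0,w^1,w^2$ over $I$, of length at most $n$, such that the matrix

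$$\big[\,Z(w^0\,u\,w^1\,u'\,w^2)\,\big]_{u,u'},\tag{7}$$

indexed by words over $J$ of length at most $n$, has rank at least $n^d$.

Hardness is invariant under transposition, and a matrix with a hard principal submatrix is hard.

The first step is to find single words in $\mathcal B$. The condition below is familiar from the determinant of Varchenko (1993), and the proof is the usual antipode identity.

**Lemma 5** *Suppose every contiguous subword $u$ of $s$ either is a power of one letter or satisfies $\prod_{a\ne b}q_{u_au_b}\ne1$. Then $s\in\mathcal B$.*

*Proof.* We use induction on $n=|s|$. Powers of a letter lie in $\mathcal B$, since $\psi(i^n)=Z(i^n)\,i^n$. For any other $s$, let $\chi_t=\prod_{a<b\le t}q_{s_as_b}$. Then

$$\sum_{t=0}^n(-1)^t\chi_t\;(s_t\cdots s_1)*(s_{t+1}\cdots s_n)=0.$$

Indeed, the interleavings in term $t$ that begin in the right factor cancel those in term $t+1$ that begin in the left factor.

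The hypothesis is invariant under reversal, so the terms with $0<t<n$ lie in $\mathcal B$. Hence $s+(-1)^n\chi_n\,\mathrm{rev}(s)\in\mathcal B$. Combining this with the same statement for $\mathrm{rev}(s)$ gives $(1-\prod_{a\ne b}q_{s_as_b})\,s\in\mathcal B$. ∎

A word in the letters $(x,y)$ is *$L$-sparse* if it has the form $x^{p_0}yx^{p_1}\cdots yx^{p_m}$ with all $p_h\ge L$.

Name a wild pair so that $q_{ij}q_{ji}\ne q_{ii}^{-m}$ for every integer $m\ge0$. Then, for a large enough constant $L$,

$$\text{every }L\text{-sparse word in }(i,j)\text{ lies in }\mathcal B.\tag{8}$$

To see this, take a contiguous subword with $a\geq1$ letters $i$ and $b\ge1$ letters $j$. The logarithm of its product in Lemma 5 is

$$a(a-1)\log q_{ii}+ab\log(q_{ij}q_{ji})+b(b-1)\log q_{jj}.$$

For $b=1$ this is nonzero by assumption. For $b\ge2$ we have $a\ge Lb/2$. Then the first term dominates if $q_{ii}\ne1$, and the second dominates if $q_{ii}=1$.

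**Lemma 6** *If $\eta$ is a nonsingular $2\times2$ matrix with nonzero entries, then the $2^n\times2^n$ matrix $\big[\prod_{1\le b\le a\le n}\eta_{\epsilon_a\delta_b}\big]_{\epsilon,\delta}$ is nonsingular.*

*Proof.* Let $c(\delta)$ be a vector in its kernel, and fix $\epsilon_n$. By induction on $n$, every prefix $\delta'$ of length $n-1$ satisfies $\prod_{b<n}\eta_{\epsilon_n\delta'_b}\cdot\sum_z\eta_{\epsilon_nz}\,c(\delta'z)=0$. This holds for both values of $\epsilon_n$, so $c=0$. ∎

Let $\omega$ be a positive matrix with rows $i,j$ and columns $x,y$. For a word $s$ in $(i,j)$ and a word $s'$ in $(x,y)$, let $B(s,s')$ be the total weight of their interleavings, with a factor $\omega_{az}$ whenever a letter $z$ of $s'$ precedes a letter $a$ of $s$.

**Lemma 7** *Suppose the two rows of $\omega$ differ and its two columns differ. For each fixed $L$, the matrix $B$ has rank at least $2^n$ on $L$-sparse words of length at most $\mathrm{poly}(n)$.*

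*Proof.* For $s'$ of length $n$, use matrices indexed by $0,\dots,n$. Let $U$ be upper triangular with all ones. For $a\in\{i,j\}$, let $D_a$ be diagonal with entries $d_a(t)=\prod_{b\le t}\omega_{as'_b}$, and let $T_a=UD_a$. Summing over the positions of the letters of $s$ gives

$$B(s,s')=(T_{s_1}\cdots T_{s_m}U)_{0n}.$$

Consider the functions $s'\mapsto(RU)_{0n}$, where $R$ is a noncommutative polynomial of degree $O(n^2)$ in $T_i^{\pm1},T_j^{\pm1}$. We claim that they span all functions on $\{x,y\}^n$.

If $\det\omega\ne0$, take $R=T_i^{-1}T_{a_1}^{-1}\cdots T_{a_n}^{-1}$. Then $RU$ consists of diagonal factors and $n$ copies of the bidiagonal matrix $U^{-1}$. So $(RU)_{0n}=(-1)^n\prod_{t=1}^nd_{a_t}(t)^{-1}$. The claim follows from Lemma 6 with $\eta_{az}=1/\omega_{az}$.

If $\det\omega=0$, then $\omega_{jz}=\zeta\omega_{iz}$ with $\zeta\ne1$, and $\omega_{ix}\ne\omega_{iy}$. Now $T_i^{-1}T_j=\mathrm{diag}(\zeta^t)$. Each coordinate projection $\Pi_t$ is therefore a polynomial of degree $n$ in $T_i^{-1}T_j$, independent of $s'$. Take

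$$R=\Pi_0\prod_{t=1}^nT_i\Pi_t(T_i-\mu_t)\Pi_t,\qquad\text{so that}\qquad(RU)_{0n}=\prod_{t=1}^nd_i(t)\,(d_i(t)-\mu_t).$$

Given a target word, let $\mu_t$ be the value of $d_i(t)$ when its $t$-th letter is changed. The product is nonzero at the target. For any other word it has a zero factor at the first disagreement. This proves the claim.

It remains to pass to sparse words. For all $s'$ of length at most $n$, the matrices $T_i,T_j$ are triangular, with diagonal entries in one set of $O(n^2)$ positive numbers. So a single polynomial $g$ of degree $O(n^3)$, with $g(0)\ne0$, annihilates all of them. Every integer power of $T_a$ is thus a combination of $T_a^L,\dots,T_a^{L+\deg g}$ with coefficients independent of $s'$.

Use this first to remove negative powers of $T_j$. Then use it on every run of $T_i^{\pm1}$, including the empty runs at the ends and between consecutive $T_j$. This shows that sparse rows of polynomial length have rank $2^n$ on the columns $\{x,y\}^n$.

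Reversing both words and transposing $\omega$ exchanges the roles of rows and columns. The same substitution therefore writes each of these columns, on the chosen rows, as a combination of sparse columns of polynomial length. ∎

A wild pair may fail the hypothesis of Lemma 7, as it does in a GMM. We then use other types to tell its letters apart. The condition below is modeled on the chains of Chudnovsky et al. (2016).

Consider a list of *blocks* in reference order. Two of them, $F$ and a later one $G$, use the types of a wild pair $\{i,j\}$. Every other block is a *probe* and uses a single type. A *species* is a block together with one of its types. For species $a,z$ in different blocks, put $\omega(a,z)=q_{az}$ if the block of $a$ is the earlier one, and $\omega(a,z)=1/q_{za}$ otherwise.

**Lemma 8** *Let $z_0,z_1$ be the species of $G$, and let $z_2,\dots,z_t$ be the probes in some order, where $t\ge1$. Then $q$ is hard if the following hold.*

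1. *For $2\le h\le t$, $\ \omega(z_h,z_0)=\dots=\omega(z_h,z_{h-2})\ne\omega(z_h,z_{h-1})$.*
2. *For both species $a$ of $F$, $\ \omega(a,z_0)=\dots=\omega(a,z_{t-1})$.*
3. *The $2\times2$ matrix $\omega(a,z)$, with $a$ in $F$ and $z\in\{z_0,z_t\}$, has distinct rows and distinct columns.*

*Proof.* The conditions are symmetric in $z_0,z_1$, so we may name the pair as in (8). Put an element of $\mathcal B$ of fixed content in each of $F$ and $G$, and put $m$ letters in each probe. Consider $\langle\cdot\rangle$ of the shuffle product of the blocks.

Up to a positive factor depending only on the contents, we can compute it as follows. Start from $G$, shuffle in $z_2^m,\dots,z_t^m$ in turn, and shuffle in $F$ last. A new letter $a$ receives a factor $\omega(a,z)$ for every old letter $z$ before it.

Call the situation just after $z_h$ is added *stage $h$*, with stage 1 being $G$ alone. By conditions 1 and 2, all letters still to come treat $z_0,\dots,z_{h-1}$ alike. So we may write $x$ for these species and $y$ for $z_h$.

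We claim that every $(L+2h-2)$-sparse word $s'$ with $m$ letters $y$ is produced at stage $h$ by some element of $\mathcal B$ placed in $G$. This element has length $|s'|-(h-1)m$ and has $m$ letters $j$.

For $h=1$ the claim is (8). For $h>1$, replace each factor $xyx$ of $s'$ by the bracket $(xy-yx)$. By induction and linearity, stage $h-1$ can produce the resulting signed sum. Shuffle in $z_h^m$, and then identify the old $x$ and $y$. If some bracket receives no new letter between its two letters, its two terms cancel. So each of the $m$ brackets receives exactly one. What remains is $s'$, multiplied by a positive number and by $(\omega(z_h,z_0)-\omega(z_h,z_{h-1}))^m\ne0$. This proves the claim.

By (8), any $L$-sparse word $s$ can be placed in $F$. We thus obtain $B(s,s')$ for the matrix in condition 3, and Lemma 7 applies with sparsity $L+2t$. Fixing the contents of $s$ and $s'$ loses only a polynomial factor in rank. It also fixes $m$, and hence the words $w^0,w^1,w^2$ formed by the probes. The elements in $F$ and $G$ are combinations of $\psi(u)$ and $\psi(u')$, with $u,u'$ over $\{i,j\}$. So (7) has rank at least $2^n/\mathrm{poly}(n)$ on words of length $\mathrm{poly}(n)$. ∎

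## 5 Rank bounds from infinite Weyl groups

Without a wild pair, (8) is not available. We use instead many elements of $\mathcal B$ that have nonnegative coefficients and commute up to scalars.

**Lemma 9** *If a connected set $J$ has no wild pair and its Cartan matrix is not of finite type, then $q$ is hard.*

*Proof.* Restrict $q$ to $J$. The Weyl group is infinite (Kac, 1990, Proposition 4.9), so for every $r$ it has a reduced expression $\mathsf r_{i_1}\cdots\mathsf r_{i_r}$.

*The elements.* Start with the weights (3) and an indeterminate $v$. Let $\mathsf E_i,\mathsf F_i$ be the generators of the quantum group and $h_i$ the simple coroots. Let $\xi$ be a highest weight vector of the irreducible module whose highest weight $\lambda$ has $\lambda(h_i)=1$ for all $i$. For a weight vector $\eta$, define

$$\Phi(\eta)=\sum_s\big(\text{coefficient of }\xi\text{ in }\mathsf E_{s_{|s|}}\cdots\mathsf E_{s_1}\eta\big)\,s .$$

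For $a\le r$, define $m^a\in\mathbb N^r$ by $m^a_b=(\mathsf r_{i_{b+1}}\cdots\mathsf r_{i_a}\lambda)(h_{i_b})$ for $b\le a$, and $m^a_b=0$ for $b>a$. Put

$$\Delta_a=\Phi\big(\mathsf F_{i_1}^{m^a_1}\cdots\mathsf F_{i_a}^{m^a_a}\xi\big).$$

The argument of $\Phi$ is an extremal weight vector. Up to a scalar, $\Delta_a$ is the shuffle form of the unipotent quantum minor $D(\mathsf r_{i_1}\cdots\mathsf r_{i_a}\lambda,\lambda)$. We use two published facts, both valid for every symmetrizable Cartan matrix.

- If $\eta$ is a monomial in the $\mathsf F_i$ applied to $\xi$, then $\Phi(\eta)$ has coefficients in $\mathbb N[v,v^{-1}]$. Up to a power of $v$, they are graded dimensions. This is Proposition 3.3 of Oh and Park (2014), restated as Proposition 3.6 of Hu and Shi (2021). It rests on Kang and Kashiwara (2012).
- The minors $D(\mathsf r_{i_1}\cdots\mathsf r_{i_a}\lambda,\lambda)$, $1\le a\le r$, commute pairwise up to powers of $v$ (Kashiwara et al., 2018, Theorem 4.10, with their second Weyl group element equal to the identity).

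The relation for $[\mathsf E_j,\mathsf F_i]$ shows that $(v^{d_i}-v^{-d_i})\,\Phi(\mathsf F_i\eta)$ is a combination of $i*\Phi(\eta)$ and $\Phi(\eta)*i$ whose coefficients are signed powers of $v$. So $\Delta_a$ still lies in $\mathcal B$ when $v$ is given its real value. After undoing the symmetrization, we have elements $\Delta_a\in\mathcal B$ with nonnegative coefficients and

$$\Delta_a*\Delta_b=e^{\Lambda_{ab}}\,\Delta_b*\Delta_a .$$

*The rank of $\Lambda$.* We compare leading terms, in the manner of Feigin's homomorphism (Berenstein, 1996). Let the *lead* of $f$ be the lexicographically largest $m\in\mathbb N^r$ for which $i_1^{m_1}\cdots i_r^{m_r}$ occurs in $f$.

Suppose $\mathsf E_i\eta=0$ and the weight of $\eta$ has value $\ell$ on $h_i$. Then $\mathsf E_i^{\ell+1}\mathsf F_i^\ell\eta=0$, while $\mathsf E_i^\ell\mathsf F_i^\ell\eta$ is $\eta$ times a squared quantum factorial. Applying this $a$ times shows that $\Delta_a\neq0$ and that its lead is $m^a$. These leads are linearly independent, because $m^a_a=1$.

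If $f,f'$ have leads $m,m'$, only their leading terms contribute to the coefficient of $f*f'$ at $m+m'$. That coefficient is $\prod_{b>c}q_{i_bi_c}^{m_bm'_c}$ times a nonzero factor symmetric in $f,f'$. Hence $\Lambda_{ab}=(m^a)^{\top}\Omega\,m^b$, where $\Omega$ is skew-symmetric and $\Omega_{bc}=\log q_{i_bi_c}$ for $b>c$.

The full matrix $[\log q_{i_bi_c}]$ has rank at most $k$. Subtracting it from $\Omega$ leaves a triangular matrix with nonzero diagonal. So $\operatorname{rank}\Lambda\ge r-k$. Since $\Lambda$ is skew-symmetric, we can keep $r'\ge r-k$ of the $\Delta_a$ on which it is nonsingular.

*The Hankel rank.* This step is a finite form of the Bernstein inequality for quantum tori (compare McConnell and Pettit, 1988). Let $\rho(n)$ be the rank of $\langle f*f'\rangle$ on $\mathcal B_{\le n}$, which is the rank of $[Z(uu')]$. For $f,f'\in\mathcal B_{\le n}$, consider the function $g\mapsto\langle f*g*f'\rangle$ on $\mathcal B_{\le n}$. It depends on each of $f,f'$ only through a quotient of dimension at most $\rho(2n)$. So these functions span at most $\rho(2n)^2$ dimensions.

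Write $\Delta^x$ for the ordered shuffle monomial with exponent vector $x$. For $x\in\{0,\dots,\ell\}^{r'}$ and $y\in\{0,\dots,\ell'\}^{r'}$,

$$\langle\Delta^y*\Delta^x*\Delta^{\ell'\mathbf 1-y}\rangle=c(y)\,\langle\Delta^x*\Delta^{\ell'\mathbf 1}\rangle\;e^{y^\top\Lambda x},$$

with $c(y)>0$. The second factor is positive too, because the $\Delta_a$ are nonzero and have nonnegative coefficients.

The points $\Lambda x$ are distinct. Each of their coordinates is an integer combination of the numbers $\log q_{ij}$ with coefficients $O(\ell)$, so it takes $O(\ell^{k^2})$ values. Choose $\ell'=O(\ell^{k^2})$ at least this large. Lagrange interpolation in each variable $e^{(\Lambda x)_a}$ shows that $[e^{y^\top\Lambda x}]$ has rank $(\ell+1)^{r'}$.

Thus $\rho(C_r\ell^{k^2})^2\ge\ell^{r-k}$ for a constant $C_r$ and all $\ell\geq 1$. Since $r$ is arbitrary, $q$ is hard, with $w^0,w^1,w^2$ empty. ∎

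## 6 From rank bounds to the classification

Theorem 1(b) is the combination of the next two lemmas.

**Lemma 10** *A matrix that is not hard is recursive Dynkin.*

*Proof.* By induction, all proper principal submatrices are recursive Dynkin. So we may assume that there are no twins as in (R1) and no module as in (R2). If there is no wild pair, $q$ is Dynkin by Lemma 9.

Otherwise let $\{i,j\}$ be wild. By Lemma 8 without probes, its $2\times2$ matrix has equal rows or equal columns. After transposing if necessary,

$$q_{ii}=q_{ij}=a,\qquad q_{ji}=q_{jj}=b.$$

In what follows, blocks are listed in reference order.

*Step 1: $a\ne b$.* Suppose $a=b$. As $i,j$ are not twins, after possibly transposing again there is a type $l$ with $q_{il}\ne q_{jl}$. Then Lemma 8 applies to $F,G,l$, a contradiction.

*Step 2: rows $i$ and $j$ are constant.* Let $M=\{l:(q_{il},q_{jl})=(a,b)\}$, which contains $i$ and $j$. Take $l'\notin M$. Then $q_{il'}=q_{jl'}$, since otherwise Lemma 8 applies to $F,G,l'$. Call this value $\kappa$.

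For $l\in M$, take the probes $z_2=l$ and $z_3=l'$. Lemma 8 applies to $F,G,l,l'$ unless $q_{ll'}=\kappa$. It applies to $F,G,l',l$ unless $q_{l'l}=1/\kappa$. So both equalities hold. As there is no module, $M=I$.

The argument so far shows that every wild pair has two different constant rows or two different constant columns. Since rows $i$ and $j$ are different constants, no column is constant. So every wild pair has two different constant rows. Let $C$ be the set of all types with constant rows.

*Step 3: no type $l\notin C$ is linked to a member of a wild pair.* It is enough to treat $\{i,j\}$. A link would mean $(1/q_{li},1/q_{lj})\ne(a,b)$. If $q_{li}\ne q_{lj}$, Lemma 8 applies to $l,F,G$. Otherwise choose $l'$ with $q_{ll'}\ne q_{li}$. Then Lemma 8 applies to $l,F,G,l'$, with $z_2=l'$ and $z_3=l$.

*Step 4: every type in $C$ belongs to a wild pair.* Let $l\in C\setminus\{i,j\}$ have the constant row $x$. As $a\ne b$, we may assume $ax\ne1$, so $l$ is linked to $i$. If this pair were tame, then $ax=a^{-m}=x^{-m'}$ with $m,m'\ge1$. This gives $a=a^{(m+1)(m'+1)}$ and hence $a=x=1$, a contradiction.

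By Steps 3 and 4, $C$ satisfies (R3). ∎

**Lemma 11** *If $q$ is hard, then for every $d$ and all large $N$, every linear recursion for $w=(12\cdots k)^N$ has width at least $N^d$.*

*Proof.* Let $J$ witness hardness and let $n=\lfloor N^{1/3}\rfloor$. Fix one type in $J$. Descending from the root, we find a node whose leaf set $A$ contains between $N/3$ and $2N/3$ of the items of that type. The width is at least the rank of

$$H=[Z(w_{S\cup S'})]_{S\subseteq A,\ S'\subseteq A^c}.$$

Call one of the $N$ periods of $w$ *split* if its items with types in $J$ meet both $A$ and $A^c$.

*Case 1: fewer than $N/6$ periods are split.* At least $N/6$ periods have all their $J$-items in $A$, and at least $N/6$ have all of them in $A^c$. Scan from the left until $3n$ periods of one kind have appeared. At least $3n$ of the other kind remain.

Using at most one item per period, spell $w^0u$ in the first group and $w^1u'w^2$ in the second. Always use the same items for $w^0,w^1,w^2$. This exhibits (7) as a submatrix of $H$ or $H^\top$.

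*Case 2: at least $N/6$ periods are split.* Since $J$ is connected, there is a linked pair $i,j\in J$ such that at least $N/(6k^2)$ periods have their $i$-item in $A$ and their $j$-item in $A^c$. We use only these periods.

With $(\ell+1)^2$ of them, we can spell all words in $i,j$ of length at most $\ell$ with a given number of $j$'s while varying only $i$-items. To do so, fix the $j$-items $\ell+1$ periods apart. The same holds with $i,j$ exchanged.

If $|J|=2$, fix the number of $j$'s in $u$ and the number of $i$'s in $u'$. For some such choice the rank of (7) drops by a factor of at most $(n+1)^2$, and the resulting matrix is a submatrix of $H$.

Otherwise the pair is tame. Let $m=-c_{ij}$, $y_0=ji^m$ and $y_1=i^mj$. Both words lie in $\mathcal B$ by Lemma 5. Expanding the shuffles and using $q_{ii}^mq_{ij}q_{ji}=1$ gives

$$y_0*i=q_{ij}^{-1}\;i*y_0,\qquad y_1*i=q_{ji}\;i*y_1 .$$

For $\epsilon,\delta\in\{0,1\}^n$, let

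$$H'(\epsilon,\delta)=\langle y_{\delta_1}*i^{\epsilon_1}*\cdots*y_{\delta_n}*i^{\epsilon_n}\rangle .$$

Each $y_{\delta_a}$ is a combination of elements $\psi(u)$ of one content, and these words $u$ can be spelled by varying only $j$-items. The choice of $\epsilon$ involves only $i$-items. Therefore $\operatorname{rank}H'\le\operatorname{rank}H$.

Moving the single letters $i$ to the left gives

$$H'(\epsilon,\delta)=q_{ij}^{-\sum_aa\epsilon_a}\;(q_{ij}q_{ji})^{\sum_{b\le a}\epsilon_a\delta_b}\;\phi\Big(\sum_a\epsilon_a,\ \delta\Big),\qquad\phi>0 .$$

By Lemma 6, the rows with $\sum_a\epsilon_a=\lfloor n/2\rfloor$ are linearly independent. So $\operatorname{rank}H\ge\binom n{\lfloor n/2\rfloor}$.

In every case the rank of $H$ exceeds each fixed power of $N$ once $N$ is large. ∎

*Proof of Corollary 2.* Suppose all $q_{ij}\le1$. Then no pair is tame, and unlinked pairs have $q_{ij}=q_{ji}=1$. So Dynkin matrices have the stated form, with groups of one type, and (R1)–(R3) preserve that form.

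Conversely, a matrix of that form is Dynkin if all groups are singletons. It satisfies (R3) if there is one group, and (R2) otherwise. Each GMM is a RIM, and nodes with $\theta=0$ join the groups. ∎

## 7 Contributions

For inversion models given by a fixed positive matrix on finitely many item types, we have proved the following.

1. Linear recursions of polynomial width exist for all words exactly when the matrix is recursive Dynkin.
2. For rational matrices of this kind, partial rankings have exact polynomial-time likelihoods and exact conditional sampling in expected polynomial time. Trees of Dynkin nodes of bounded rank strictly extend the RIM and keep polynomial-time likelihoods.
3. For every other matrix, one explicit periodic model requires superpolynomial width on every tree, with no complexity assumption.
4. When all penalties are nonnegative, the models with polynomial width for all words are RIMs, namely uniform interleavings of GMMs.

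Whether computing $Z$ is #P-hard for every rational matrix in case (b) of Theorem 1 remains open.

## References

Andruskiewitsch, N. and Schneider, H.-J. (2004). A characterization of quantum groups. *Journal für die reine und angewandte Mathematik*, 577:81–104.

Berenstein, A. (1996). Group-like elements in quantum groups, and Feigin's conjecture. arXiv:q-alg/9605016.

Chudnovsky, M., Kim, R., Oum, S., and Seymour, P. (2016). Unavoidable induced subgraphs in large graphs with no homogeneous sets. *Journal of Combinatorial Theory B*, 118:1–12.

Fligner, M. A. and Verducci, J. S. (1986). Distance based ranking models. *Journal of the Royal Statistical Society B*, 48:359–369.

Green, J. A. (1997). Quantum groups, Hall algebras and quantized shuffles. In *Finite Reductive Groups*, pages 273–290. Birkhäuser.

Hu, J. and Shi, L. (2021). Graded dimensions and monomial bases for the cyclotomic quiver Hecke algebras. arXiv:2108.05508.

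Huang, J., Kapoor, A., and Guestrin, C. (2012). Riffled independence for efficient inference with partial rankings. *Journal of Artificial Intelligence Research*, 44:491–532.

Kac, V. G. (1990). *Infinite Dimensional Lie Algebras*. Cambridge University Press, third edition.

Kang, S.-J. and Kashiwara, M. (2012). Categorification of highest weight modules via Khovanov–Lauda–Rouquier algebras. *Inventiones Mathematicae*, 190:699–742.

Kashiwara, M., Kim, M., Oh, S.-j., and Park, E. (2018). Monoidal categories associated with strata of flag manifolds. *Advances in Mathematics*, 328:959–1009. arXiv:1708.04428.

Kenig, B., Ilijasić, L., Ping, H., Kimelfeld, B., and Stoyanovich, J. (2018). Probabilistic inference over repeated insertion models. In *Proceedings of AAAI*.

Lebanon, G. and Mao, Y. (2008). Non-parametric modeling of partially ranked data. *Journal of Machine Learning Research*, 9:2401–2429.

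Lu, T. and Boutilier, C. (2014). Effective sampling and learning for Mallows models with pairwise-preference data. *Journal of Machine Learning Research*, 15:3963–4009.

Lusztig, G. (1993). *Introduction to Quantum Groups*. Birkhäuser.

McConnell, J. C. and Pettit, J. J. (1988). Crossed products and multiplicative analogues of Weyl algebras. *Journal of the London Mathematical Society*, 38:47–55.

Meek, C. and Meilă, M. (2014). Recursive inversion models for permutations. In *Advances in Neural Information Processing Systems*.

Meilă, M. and Meek, C. (n.d.). Inversion models beyond sufficient statistics. Manuscript.

Nisan, N. (1991). Lower bounds for non-commutative computation. In *Proceedings of STOC*, pages 410–418.

Oh, S.-j. and Park, E. (2014). Young walls and graded dimension formulas for finite quiver Hecke algebras of type $A^{(2)}_{2\ell}$ and $D^{(2)}_{\ell+1}$. *Journal of Algebraic Combinatorics*, 40:1077–1102.

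Rosso, M. (1998). Quantum groups and quantum shuffles. *Inventiones Mathematicae*, 133:399–416.

Varchenko, A. (1993). Bilinear form of real configuration of hyperplanes. *Advances in Mathematics*, 97:110–144.

Wocjan, P. (2026). A factorization identity for twisted multinomial coefficients with application to pilot states in Hamiltonian decoded quantum interferometry. arXiv:2604.01022.
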